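# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR OPTIMAL QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Abaya and Wise states that, along a convergent sequence of distributions on $\mathbb{R}^k$, the optimal $N$-level distortions converge and the weak limits of optimal quantizers are optimal. The cost is a nonnegative, nondecreasing, uniformly integrable function of the Euclidean error. It must be continuous if the distributions converge weakly, and lower semicontinuous if they converge setwise. We give a short, elementary proof of the whole theorem, including its criterion for the existence of limits. The proof pools all codebooks from some index onward into a single set, so that the integrand and the distribution never have to vary together.

## I. INTRODUCTION

The behavior of optimal quantizers under a change of source distribution has long been studied, chiefly because a designer usually has only an estimate of that distribution. Abaya and Wise [1] base their treatment of such estimates on one convergence theorem, quoted from their papers [2,3] and restated as Theorem 1 below.

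The obstacle in proving results of this kind is that the quantizer and the distribution vary at the same time. For empirical distributions, Pollard [4] confined the output vectors to a ball and then proved a uniform law of large numbers. Arguments using the Wasserstein distance [5-8] are short, but they concern power costs and do not give Theorem 1. Cuesta and Matrán [9] used Skorokhod's representation theorem. Thorpe, Theil, Johansen and Cade [10] combined a boundedness argument with the Fatou lemma for weakly converging measures [11]. The shortest route to the full theorem that we know from these methods has three ingredients: a compactness argument, the convergence of the distortion of a fixed quantizer, and either Skorokhod's theorem or a Fatou lemma for varying measures. (We were unable to consult the proofs in [2,3].)

In this paper we show that the third ingredient can be dropped. The distortion of a fixed set of output vectors converges even when the set is infinite. The union of all codebooks from the $m$-th onward is such a set, and it performs at least as well as each of them. One limit relation therefore gives both the upper and the lower bound, for both modes of convergence.

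Taking an infimum over the tail of a sequence is the classical step in proving Fatou's lemma. The closest argument to ours is that of Feinberg, Kasyanov and Zadoianchuk [11], who take this infimum for general integrands, pass to its lower semicontinuous envelope, and apply the portmanteau theorem. A related device appears in Wald's consistency proof [12], and letting output vectors escape to infinity is also standard (see, e.g., [13]). What we add is the observation that the tail infimum of the distances is again the distance to a set, so that it needs no separate treatment.

## II. DEVELOPMENT

Fix positive integers $k$ and $N$. A *codebook* is a nonempty set of at most $N$ points of $\mathbb{R}^k$. Fewer than $N$ points must be allowed, since levels can be lost in a limit. As in [1], an $N$-level *quantizer* $Q$ sends each $x$ to a nearest point of its codebook in the Euclidean norm, with any rule for ties. Quantizers $Q_n$ *converge weakly* to a quantizer $Q$ if $Q_n(x)\to Q(x)$ wherever $Q$ is continuous.

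Let the cost $C_0:[0,\infty)\to[0,\infty)$ be nondecreasing, and put $C_0(\infty)=\sup_t C_0(t)$. For any set $S\subset\mathbb{R}^k$ and any distribution $G$, define

$$d(x,S)=\inf_{y\in S}\|x-y\|,\qquad D(S,G)=\int C_0(d(x,S))\,dG(x),\tag{1}$$

with $d(x,\emptyset)=\infty$. Enlarging $S$ cannot increase $D(S,G)$. For nonempty $S$, the function $d(\cdot,S)$ is continuous. A quantizer $Q$ with codebook $A$ has distortion $D(Q,G)=D(A,G)$, and it is *optimal* for $G$ if no codebook does better. We write $D^*$ for the infimum of $D(B,F)$ over all codebooks $B$, where $F$ is the limiting distribution.

Distributions $F_n$ converge *weakly* to $F$ if the distribution functions converge at the continuity points of $F$. Equivalently, $\int g\,dF_n\to\int g\,dF$ for all bounded continuous $g$ [14, Theorem 29.1]. They converge *setwise* if the probabilities of all Borel sets converge. Uniform approximation by simple functions then gives the same limit for all bounded Borel $g$.

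A function $h\ge0$ is *uniformly integrable* with respect to $\{F_n\}$ if $\sup_n\int_{\{h>M\}}h\,dF_n\to0$ as $M\to\infty$. For functions bounded on balls, such as $C_0(\|x-y\|)$, this is implied by the version used in [1], in which the integrals are taken over $\{\|x\|>M\}$.

For codebooks $A_n$, we write $A_n\to A$ if the points of $A_n$ can be listed as $y_{n1},\dots,y_{nN}$, with repetitions allowed, so that for each $i$ the sequence $y_{ni}$ either converges or tends to infinity in norm, and $A$ is the set of finite limits. Thus $A$ is a codebook or is empty. By the Bolzano-Weierstrass theorem, every sequence of codebooks has a subsequence that converges in this sense. Taking the minimum over $i$ shows that $A_n\to A$ implies

$$d(x,A_n)\to d(x,A)\qquad\text{for every }x.\tag{2}$$

The following geometric fact, proved in the Appendix, translates between codebooks and quantizers.

**Lemma:** Let the quantizers $Q_n$ have codebooks $A_n\to A$. Then $Q_n$ converges weakly to a quantizer $Q$ if and only if $A$ is the codebook of $Q$.

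**Theorem 1** (Abaya and Wise)**:** Let $C_0$ be nonnegative and nondecreasing, and for each $y$ let $C_0(\|x-y\|)$ be uniformly integrable with respect to $\{F_n\}$. Assume one of the following:

(a) $F_n\to F$ weakly and $C_0$ is continuous;

(b) $F_n\to F$ setwise and $C_0$ is lower semicontinuous.

If $Q_n$ is an optimal $N$-level quantizer for $F_n$, then:

(i) $D(Q_n,F_n)\to D^*$;

(ii) the limit of any weakly convergent subsequence of $\{Q_n\}$ is optimal for $F$;

(iii) if $C_0(\|x\|)$ is not $F$-almost surely constant, every subsequence of $\{Q_n\}$ has a weakly convergent subsequence.

**Proof:** *Step 1: a fixed set.* We claim that

$$D(S,F_n)\to D(S,F)<\infty\qquad\text{for every nonempty }S\subset\mathbb{R}^k.\tag{3}$$

Choose $y\in S$. Then $g(x)=C_0(d(x,S))$ is at most $C_0(\|x-y\|)$, so $g$ is uniformly integrable. Hence, with $g_M=\min(g,M)$, the numbers $\varepsilon_M=\sup_n\int(g-g_M)\,dF_n$ tend to $0$. The bounded function $g_M$ is continuous in case (a) and Borel in case (b). In either case,

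$$\int g_M\,dF\le\liminf_n D(S,F_n)\le\limsup_n D(S,F_n)\le\int g_M\,dF+\varepsilon_M .$$

The right side is finite for large $M$, and letting $M\to\infty$ gives (3). In particular, $D^*<\infty$.

*Step 2: pooling.* Let $A_n$ be the codebook of $Q_n$. Take any subsequence along which $A_n\to A$, renumber it, and put

$$T_m=\bigcup_{n\ge m}A_n .$$

For $n\ge m$ and any codebook $B$, inclusion and optimality give

$$D(T_m,F_n)\le D(A_n,F_n)\le D(B,F_n).$$

Apply (3) at both ends and take the infimum over $B$:

$$D(T_m,F)\le\liminf_n D(A_n,F_n)\le\limsup_n D(A_n,F_n)\le D^*.\tag{4}$$

By (2), $d(x,T_m)=\inf_{n\ge m}d(x,A_n)$ increases to $d(x,A)$ as $m\to\infty$. Since $C_0$ is nondecreasing and lower semicontinuous, it preserves increasing limits in $[0,\infty]$. Monotone convergence therefore gives $D(T_m,F)\uparrow D(A,F)$. Also $D(A,F)\ge D^*$, because $A$ is contained in a codebook. So (4) yields

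$$D(A,F)=\lim_n D(A_n,F_n)=D^*.\tag{5}$$

*Step 3: the conclusions.* Every subsequence has a further subsequence to which (5) applies. This proves (i). If the first subsequence converges weakly to $Q$, then $A$ is the codebook of $Q$ by the Lemma, and (5) proves (ii). The Lemma also supplies the subsequence required in (iii) whenever $A$ is nonempty. If $A$ is empty, (5) gives

$$C_0(\infty)=D^*\le\int C_0(\|x\|)\,dF(x).$$

Since $D^*$ is finite and the integrand is at most $C_0(\infty)$, the integrand equals $C_0(\infty)$ almost surely. This is the case excluded in (iii). $\blacksquare$

The proof used only one side of (3) at each end of (4). This gives a form of the theorem that is convenient for estimates built from data.

**Corollary:** Let $C_0$ be nonnegative, nondecreasing and lower semicontinuous. Suppose that $D^*<\infty$, and let $B_j$ be codebooks with $D(B_j,F)\to D^*$. If

$$D(S,F)\le\liminf_n D(S,F_n)\qquad\text{for every nonempty }S,\tag{6}$$

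$$\limsup_n D(B_j,F_n)\le D(B_j,F)\qquad\text{for every }j,\tag{7}$$

then (i)-(iii) hold for any quantizers $Q_n$ that are optimal for $F_n$.

**Proof:** Both conditions pass to subsequences. Use (6) with $S=T_m$ and (7) with $B=B_j$ to obtain (4). The rest of Steps 2 and 3 is unchanged. $\blacksquare$

Weak convergence alone implies (6). Indeed, $C_0(d(x,S))$ is lower semicontinuous in $x$, and weak convergence gives $\int g\,dF\le\liminf_n\int g\,dF_n$ for every nonnegative lower semicontinuous $g$ (see [11, Section 1]). We close with two of the applications considered in [1].

**Empirical distributions.** Let $X_1,X_2,\dots$ be stationary and ergodic with marginal distribution $F$, and let $\hat F_n$ be the empirical distribution of the first $n$ terms. In [1] this example is treated through case (b), on the ground that $\hat F_n\to F$ setwise almost surely. That assertion fails when $F$ has no atoms: the set $\{X_1,X_2,\dots\}$ has mass one under each $\hat F_n$ and mass zero under $F$.

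The Corollary repairs the argument for every nonnegative, nondecreasing, lower semicontinuous cost with $D^*<\infty$. Choose the $B_j$ with finite distortions. By the ergodic theorem, with probability one we have $D(B_j,\hat F_n)\to D(B_j,F)$ for all $j$ and $\hat F_n(x)\to F(x)$ for all $x$ with rational coordinates. The first statement gives (7). The second gives weak convergence, by monotonicity of distribution functions, and hence (6). Thus (i)-(iii) hold almost surely.

**Kernel estimates.** Keep the same training sequence and take $C_0(t)=t^r$ with $r>0$. Suppose that $F$ and a probability density $K$ have finite $r$-th absolute moments, and let $0<h_n\to0$. The kernel estimate $\tilde F_n$ is the law of $Y+h_nZ$, where $Y$ has law $\hat F_n$ and $Z$ is independent of $Y$ with density $K$. For nonempty $S$ we have $|d(Y+h_nZ,S)-d(Y,S)|\le h_n\|Z\|$. Put $s=\max(r,1)$. Minkowski's inequality for $r\ge1$, or subadditivity of $t^r$ for $r<1$, gives the familiar bound

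$$\left|D(S,\tilde F_n)^{1/s}-D(S,\hat F_n)^{1/s}\right|\le\left(h_n^r\int\|z\|^rK(z)\,dz\right)^{1/s}\to0 .$$

So (6) and (7) pass from $\hat F_n$ to $\tilde F_n$, and (i)-(iii) again hold almost surely.

## APPENDIX

Here we prove the Lemma. Let $B$ be the codebook of $Q$.

Suppose that $Q_n\to Q$ weakly. Off the finitely many hyperplanes that bisect pairs of points of $B$, the map $Q$ is locally constant. At such points, (2) gives

$$d(x,A)=\lim_n\|x-Q_n(x)\|=\|x-Q(x)\|=d(x,B).$$

Hence $A$ is nonempty, and the continuous functions $d(\cdot,A)$ and $d(\cdot,B)$ agree on a dense set. They therefore agree everywhere, and their zero sets $A$ and $B$ coincide.

Conversely, suppose that $A=B$, and let $Q$ be continuous at $x$. By (2), the sequence $Q_n(x)$ is bounded, and any cluster point $a$ of it satisfies $d(a,A)=0$ and $\|x-a\|=d(x,A)$. Thus $a$ is a point of $A$ nearest to $x$. For any other $b\in A$, the affine function $z\mapsto\|z-b\|^2-\|z-a\|^2$ is nonnegative at $x$ and positive at $a$. It is therefore positive at $z_t=(1-t)x+ta$ for $0<t\le1$. Hence $Q(z_t)=a$, and letting $t\to0$ gives $Q(x)=a$. The bounded sequence $Q_n(x)$ has $Q(x)$ as its only cluster point, so it converges to $Q(x)$. $\blacksquare$
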